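# Sharp viscosity thresholds for the optimal control of a regularized phase-field fracture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much viscous regularization makes one time step of a planar phase-field fracture model, controlled by boundary forces, uniquely solvable. If the residual stiffness $\kappa$ is at least $1/5$, none is needed, and this constant cannot be lowered. We then let $\kappa\to0$, keeping the length scale and a strictly positive previous phase field fixed. The least viscosity beyond which the energy has a unique minimizer for all controls in a bounded subset of $L^\infty$ is $(\Lambda^2+o(1))/\kappa$, with an explicit variational constant $\Lambda$. On balls of $L^2$ it is of order $\kappa^{-2}$, and on all of $L^2$ it is infinite. For the Euler-Lagrange equations and bounded controls, $(\frac{3\sqrt3}{16}\Lambda^2+o(1))\kappa^{-3/2}$ suffices under a condition on the corners of the domain. This amount is necessary for a uniformly stressed, initially sound body clamped along a line. As consequences, no-gap second order conditions hold for the bilevel control problem above the first threshold, while its Euler-Lagrange reformulation can have a different optimal value below the second.

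## 1. Introduction

We study the following bilevel problem for a boundary force $q$, a displacement $u$ and a phase field $\varphi$:

$$\min_{q\in Q_{\rm ad}}\ J(q,u):=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|^2_{L^2(\Gamma)}\quad\text{subject to}\quad (u,\varphi)\in\operatorname{argmin}E_q. \tag{BLP}$$

The lower-level energy describes one time step of an Ambrosio-Tortorelli fracture model:

$$E_q(u,\varphi):=\frac12\int_\Omega g(\varphi)\,\mathbb Ce(u):e(u)-(q,u)_\Gamma+F(\varphi),\qquad g(\varphi):=(1-\kappa)\varphi^2+\kappa,$$

$$F(\varphi):=\frac\varepsilon2\|\nabla\varphi\|^2+\frac1{2\varepsilon}\|1-\varphi\|^2+\frac\eta2\|\varphi-\varphi^-\|^2+\frac\gamma4\int_\Omega[(\varphi-\varphi^-)^+]^4 .$$

Here $\varphi^-$ is the phase field of the previous step, $\kappa$ is the residual stiffness, and $\gamma$ penalizes healing. The parameter $\eta$ is a viscosity divided by the step length. We write (NLP) for the problem obtained when the constraint in (BLP) is replaced by the Euler-Lagrange equations of $E_q$.

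Neitzel, Wick and Wollner analyzed (NLP) first for $\eta=0$ under a trivial kernel assumption [**17**], and then with the viscous term [**18**]. Hehl and Neitzel proved no-gap second order conditions [**11**] and local convergence of the SQP method [**12**]. Their control-to-state operator rests on the hypothesis that $\eta$ is large enough [**11**, Assumption 2.1]. Uihlein and Wollner [**22**] treat the lack of a constraint qualification by stabilizing the algorithm instead.

The known way to exploit a large $\eta$ is to absorb the indefinite terms by the Gagliardo-Nirenberg inequality, see [**15**] and [**11**, Lemma 3.2]. If the strain lies in $L^{\bar p}$, that argument asks for $\eta$ of order at least $\kappa^{-\bar p/(\bar p-2)}$. The exponent $\bar p$ available for coefficients of contrast $1/\kappa$ tends to $2$ as $\kappa\to0$, so the resulting bound is not polynomial in $1/\kappa$. We know of no lower bounds.

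Our goal is to find out how large $\eta$ has to be, and whether the answer is the same for the energy and for its Euler-Lagrange equations. For a set $K$ of controls, let $\eta_{\min}(\kappa,K)$ and $\eta_{\rm EL}(\kappa,K)$ be the viscosities beyond which the minimizer, respectively the solution of the Euler-Lagrange equations, is unique for all $q\in K$. Both vanish if $\kappa\ge1/5$. For fixed $\varepsilon$, fixed $\varphi^->0$ and $K$ bounded in $L^\infty(\Gamma)$, we prove

$$\lim_{\kappa\to0}\kappa\,\eta_{\min}(\kappa,K)=\Lambda(K)^2,\qquad \limsup_{\kappa\to0}\kappa^{3/2}\eta_{\rm EL}(\kappa,K)\le\frac{3\sqrt3}{16}\Lambda(K)^2,$$

with $\Lambda$ defined in (4.4). The first formula holds on every Lipschitz polygon, however strong its corner singularities are. The second requires $W^{1,p}$-regularity of linear elasticity for some $p>3$. It is an equality for a load of uniform stress on an initially sound body clamped along a line.

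Several ideas come from earlier work. The elastic energy density is jointly convex when $1/g$ is concave, cf. Thomas and Mielke [**21**]. Here that means $\kappa\ge3/4$. The weaker condition $\kappa\ge1/5$ says that the spatially homogeneous response is stress hardening, cf. Pham, Marigo and Maurini [**20**]. We show that it governs all states, using the test functions of Brezis and Oswald [**4**].

For small $\kappa$, it is well known that forces and global minimization fit together badly [**3**]. The concentration of strain in thin soft strips, which underlies $\Lambda$, is the mechanism by which Babadjian, Iurlano and Rindler [**2**] derive plasticity from brittle damage. We compare the energy released by a defect with its cost, as Chambolle, Giacomini and Ponsiglione [**7**] do for small sharp cracks. Our main tool for this is the Korn inequality of Cagnetti, Chambolle and Scardia [**5**], which extends a planar result of Conti, Focardi and Iurlano [**8**].

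The paper is organized as follows. Section 2 fixes the setting, and Section 3 treats the threshold $\kappa=1/5$. Section 4 contains the preparations for small $\kappa$, of which Proposition 4.6 is the central one. The main results are Theorems 5.1, 5.2 and 5.3. Section 6 returns to the control problem.

## 2. Setting, Standing Assumptions, and Notation

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygon with Lipschitz boundary. The Dirichlet part $\Gamma_D\subset\partial\Omega$ is a nonempty finite union of closed segments of positive length, and $\Gamma:=\partial\Omega\setminus\Gamma_D$ is nonempty. We put $Q:=L^2(\Gamma;\mathbb R^2)$ and $Q_{\rm ad}:=\{q\in Q: q_a\le q\le q_b\}$, with $q_a\le q_b$ in $L^\infty(\Gamma;\mathbb R^2)$. Further, $\alpha>0$ and $u_d\in L^2(\Omega;\mathbb R^2)$.

The tensor $\mathbb C$ is constant, symmetric and positive definite on symmetric matrices. With $e(u)$ the symmetric gradient, we abbreviate
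$$\mathsf e(u):=\mathbb C^{1/2}e(u).$$
The parameters satisfy $\varepsilon>0$, $0<\kappa<1$ and $\eta,\gamma\ge0$, and we set $a:=\eta+1/\varepsilon$. We assume $0\le\varphi^-\le1$ and $\varphi^-\in W^{1,p_0}(\Omega)$ for some $p_0>2$.

The norm of $L^\nu(\Omega)$ is $\|\cdot\|_\nu$, with the index omitted for $\nu=2$, and $\nu'$ is the conjugate exponent. The space $W^{1,\nu}_D$ consists of the vector fields in $W^{1,\nu}$ that vanish on $\Gamma_D$. We write $W_D^{-1,\nu}:=(W_D^{1,\nu'})^*$, $V_u:=W^{1,2}_D$ and $V:=V_u\times H^1(\Omega)$. For $1<r\le\infty$,

$$\|v\|_{L^{r'}(\Gamma)}\le C_r\|\mathsf e(v)\|_{(2r)'}\qquad\forall v\in V_u. \tag{2.1}$$

For $r<\infty$ this combines Korn's inequality with the Sobolev trace theorem. For $r=\infty$ it follows from the trace theorem [**1**] and the Poincaré-Korn inequality for functions of bounded deformation.

By a *solution* we mean a pair $(u,\varphi)\in V$ with bounded $\varphi$ that satisfies the Euler-Lagrange equations

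$$\int_\Omega g(\varphi)\,\mathsf e(u):\mathsf e(v)=(q,v)_\Gamma\qquad\forall v\in V_u, \tag{2.2}$$

$$\langle F'(\varphi),\psi\rangle+(1-\kappa)\int_\Omega\varphi|\mathsf e(u)|^2\psi=0\qquad\forall\psi\in H^1\cap L^\infty. \tag{2.3}$$

Testing with $\min\{\varphi,0\}$ and $(\varphi-1)^+$ gives $0\le\varphi\le1$. Truncating $\varphi$ to $[0,1]$ lowers $E_q$. Hence minimizers over $V$, which exist by the direct method, are solutions.

We use two regularity results. By [**13**], for each $\underline b>0$ and all $\nu>2$ close to $2$, the operators $-\operatorname{div}(b\,\mathbb Ce(\cdot))$ with measurable $\underline b\le b\le1$ are isomorphisms $W_D^{1,\nu}\to W_D^{-1,\nu}$ with uniformly bounded inverses. By [**10**], $-\varepsilon\Delta+1\colon W^{1,\nu}\to(W^{1,\nu'})^*$ is an isomorphism for $\nu>2$ close to $2$. Moreover, $L^{\nu/2}$ embeds compactly into $(W^{1,\nu'})^*$. So for fixed $\kappa$ and $\gamma$ there is $\bar p\in(2,4)$ such that

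$$\text{the solutions for bounded } (q,\eta)\in Q\times[0,\infty)\text{ are bounded in } X:=W_D^{1,\bar p}\times W^{1,\bar p}. \tag{2.4}$$

We call a solution *stable* if the quadratic form

$$\mathcal A[v,\psi]:=\int_\Omega g(\varphi)|\mathsf e(v)|^2+4(1-\kappa)\varphi\psi\,\mathsf e(u):\mathsf e(v)+(1-\kappa)\psi^2|\mathsf e(u)|^2+\varepsilon|\nabla\psi|^2+a\psi^2$$

is coercive on $V$. This is the second variation without the nonnegative penalty term.

**Definition 2.1.** For $K\subset Q$, the number $\eta_{\min}(\kappa,K)\in[0,\infty]$ is the infimum of all $\bar\eta\ge0$ such that $E_q$ has exactly one minimizer for every $q\in K$ and every $\eta\ge\bar\eta$. The number $\eta_{\rm EL}(\kappa,K)$ is defined in the same way with solutions in place of minimizers.

Clearly $\eta_{\min}\le\eta_{\rm EL}$.

## 3. The State Equation for Large Residual Stiffness

The function $h(\varphi):=(1-\varphi)g(\varphi)^2/\varphi$ on $(0,1]$ satisfies

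$$h'(\varphi)=-\frac{g(\varphi)}{\varphi^2}\,\Theta(\varphi),\qquad \Theta(\varphi):=g(\varphi)-4(1-\kappa)\varphi^2(1-\varphi)\ge\Theta(\tfrac12)=\frac{5\kappa-1}4. \tag{3.1}$$

**Theorem 3.1.** *Let $\kappa\ge1/5$. Then for all $\eta,\gamma\ge0$ and all $q\in Q$ there is exactly one solution. If $\kappa>1/5$, it is stable.*

*Proof.* If $q=0$, then $u=0$ and both claims follow from the strong convexity of $F$. Let $q\ne0$, so that $u\neq0$. For $d:=1-\varphi$ and $d^-:=1-\varphi^-$, equation (2.3) reads

$$\int_\Omega\varepsilon\nabla d\cdot\nabla\psi+a\,d\psi=\int_\Omega\big(b(d)+(1-\kappa)\varphi|\mathsf e(u)|^2\big)\psi, \tag{3.2}$$

where $b(d):=\eta d^-+\gamma[(d^--d)^+]^3$ is nonnegative and nonincreasing in $d$. Thus $d\not\equiv0$ is a continuous nonnegative supersolution of a Neumann problem. The weak Harnack inequality [**9**, Theorem 8.18], applied after flattening and even reflection at boundary points, gives $d>0$ on $\overline\Omega$.

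(1) *Uniqueness.* Consider two solutions and put $\tau_i:=d_i^2$, $\sigma_i:=g(\varphi_i)\mathsf e(u_i)$ and $S(\tau):=1/g(1-\sqrt\tau)$. Then
$$S'(d^2)=\frac{(1-\kappa)\varphi}{d\,g(\varphi)^2}=\frac{1-\kappa}{h(\varphi)},$$
so $S$ is strictly concave by (3.1). Test the $i$-th equation (3.2) with $(\tau_1-\tau_2)/d_i$ and subtract. The terms with $a$ cancel, and $b(d)/d$ is nonincreasing. With $S_i:=S(\tau_i)$ we obtain

$$\begin{aligned}\varepsilon\int_\Omega(\tau_1+\tau_2)\Big|\nabla\log\frac{d_1}{d_2}\Big|^2&\le\int_\Omega\big(S'(\tau_1)|\sigma_1|^2-S'(\tau_2)|\sigma_2|^2\big)(\tau_1-\tau_2)\\&\le\int_\Omega(S_1-S_2)\big(|\sigma_1|^2-|\sigma_2|^2\big)=-\int_\Omega(S_1+S_2)|\sigma_1-\sigma_2|^2.\end{aligned}$$

The last identity holds because $\int_\Omega S_i\sigma_i:(\sigma_1-\sigma_2)=0$ for $i=1,2$, by (2.2). Hence $\sigma_1=\sigma_2$, and $d_1/d_2$ is constant. The first line and strict concavity now give $\tau_1=\tau_2$ on $\{\sigma_1\ne0\}$, a set of positive measure. So $d_1=d_2$ and $u_1=u_2$.

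(2) *Stability.* Test (3.2) with $\psi^2/d$, first for smooth $\psi$ and then for $\psi\in H^1$ by density. This gives
$$\int_\Omega\varepsilon|\nabla\psi|^2+a\psi^2\ge\int_\Omega\varepsilon d^2\Big|\nabla\frac\psi d\Big|^2+(1-\kappa)\frac\varphi d|\mathsf e(u)|^2\psi^2.$$
Completing the square, we find
$$\mathcal A[v,\psi]\ge\int_\Omega\varepsilon d^2\Big|\nabla\frac\psi d\Big|^2+g(\varphi)\Big|\mathsf e(v)+\frac{2(1-\kappa)\varphi\psi}{g(\varphi)}\mathsf e(u)\Big|^2+\frac{(1-\kappa)\Theta(\varphi)}{d\,g(\varphi)}|\mathsf e(u)|^2\psi^2 .$$
For $\kappa>1/5$ the right-hand side vanishes only if $(v,\psi)=0$. By (2.4), $\mathcal A$ is a compact perturbation of a coercive form. Being positive definite, it is coercive. $\square$

The following configuration shows that $1/5$ is optimal. It will be used again in Sections 5 and 6.

**Example 3.2.** Let $\Gamma_D$ lie on a straight line, and let $\varphi^-\equiv1$. Choose an affine field $\hat u$ that vanishes on this line and has $|\mathsf e(\hat u)|=1$. Put $\hat q:=\mathbb Ce(\hat u)n$ on $\Gamma$, with $n$ the outer normal. Then $(\hat q,v)_\Gamma=\int_\Omega\mathsf e(\hat u):\mathsf e(v)$ for all $v\in V_u$. For $q=s\hat q$ and constant $\varphi\in(0,1]$, the pair $(s\hat u/g(\varphi),\varphi)$ is a solution if and only if

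$$a\,h(\varphi)=(1-\kappa)s^2. \tag{3.3}$$

**Proposition 3.3.** *In Example 3.2, let $\kappa<1/5$. Then for all $\eta,\gamma\ge0$ there is $s>0$ such that $E_{s\hat q}$ has two minimizers.*

*Proof.* Let $k_s(\varphi):=\frac a2(1-\varphi)^2-s^2/(2g(\varphi))$. For $0\le\varphi\le1$,
$$E_{s\hat q}(u,\varphi)=\int_\Omega\frac{g(\varphi)}2\Big|\mathsf e(u)-\frac{s\,\mathsf e(\hat u)}{g(\varphi)}\Big|^2+\frac\varepsilon2|\nabla\varphi|^2+k_s(\varphi).$$
So each minimum point of $k_s$ on $[0,1]$ yields a minimizer. We have $k_s'=\varphi g^{-2}((1-\kappa)s^2-ah)$ and $h'(1/2)>0$. Therefore $k_s'(1/2)=0$ implies $k_s''(1/2)<0$, and $1/2$ is never a minimum point.

The sets of $s\ge0$ with a minimum point in $[\frac12,1]$, respectively in $[0,\frac12]$, are closed and cover $[0,\infty)$. The first contains $0$ and the second contains all large $s$. Hence they intersect. $\square$

## 4. The State Equation for Small Residual Stiffness

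The following assumption is in force in Sections 4 and 5.

**Assumption 4.1.** We have $m:=\min_{\overline\Omega}\varphi^->0$. The exponent $p\in(2,4]$ is such that $-\operatorname{div}((\varphi^-)^2\mathbb Ce(\cdot))\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism.

Such a $p$ always exists when $m>0$, by [**13**], and it does not depend on $\kappa$. Constants may depend on $\Omega,\Gamma_D,\mathbb C,\varepsilon,\varphi^-$ and $p$, but never on $\kappa$, $\eta$ or $\gamma$. We set

$$\lambda:=1-\frac2p\in\big(0,\tfrac12\big],\qquad\rho:=\eta^{-\lambda}\big(1+\|q\|^2_{L^{p/2}(\Gamma)}\big),\qquad N(\psi):=\varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2 .$$

We will always have $\rho\le1$, hence $\eta\ge1$. The Gagliardo-Nirenberg inequality then gives

$$\|\psi\|_\nu^2\le C_\nu\,\eta^{-2/\nu}N(\psi),\qquad2\le\nu<\infty. \tag{4.1}$$

### 4.1. Intact Solutions

By a Neumann series and (2.1), there are $\kappa_0>0$ and $\delta_0\in(0,m/2]$ with the following property. If $\kappa\le\kappa_0$, $0\le\varphi\le1$ and $\|\varphi-\varphi^-\|_\infty\le\delta_0$, then the solution $u$ of (2.2) satisfies $\|u\|_{W^{1,p}}\le C\|q\|_{L^{p/2}(\Gamma)}$. From now on $\kappa\le\kappa_0$. We call a solution *intact* if $\|\varphi-\varphi^-\|_\infty\le\delta_0$.

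**Lemma 4.2.** *For each $\theta\in(0,\delta_0)$ there is $\rho_\theta\in(0,1]$ such that the following holds for $\rho\le\rho_\theta$. An intact solution exists. Every intact solution $(u_0,\varphi_0)$ is stable and satisfies*

$$\|\varphi_0-\varphi^-\|_\infty\le\theta,\qquad\|\nabla\varphi_0\|\le C, \tag{4.2}$$

$$\|\mathsf e(u_0)\|_p^2\le C\rho\,\eta^\lambda,\qquad\|\psi\,\mathsf e(u_0)\|^2\le C\rho\,N(\psi)\quad\forall\psi\in H^1. \tag{4.3}$$

*Proof.* Let $(u_0,\varphi_0)$ be either an intact solution or a minimizer of $E_q$ under the constraints $0\le\varphi\le1$, $|\varphi-\varphi^-|\le\delta_0$. In both cases (2.2) holds, which gives the first bound in (4.3). The second follows from Hölder's inequality and (4.1) with $\nu=2/\lambda$.

For $k\ge0$ put $y:=\varphi_0-\varphi^-$, $y_k:=\operatorname{sgn}(y)(|y|-k)^+$ and $\mu(k):=\eta\,|\{|y|>k\}|$. The direction $-y_k$ is feasible, so in both cases the left-hand side of (2.3) is nonpositive for $\psi=y_k$. The penalty term is nonnegative, and therefore
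$$N(y_k)\le\varepsilon\int_\Omega|\nabla\varphi^-||\nabla y_k|+\int_\Omega\big(\varepsilon^{-1}+|\mathsf e(u_0)|^2\big)|y_k| .$$
Let $0\le\beta<\min\{\lambda,\frac12-\frac1{p_0}\}$. The first term on the right is at most $C(\mu(k)/\eta)^\beta N(y_k)^{1/2}$. By (4.1), the second is at most
$$C\rho\,\eta^\lambda(\mu(k)/\eta)^\beta\|y_k\|_{1/(\lambda-\beta)}\le C\rho\,\mu(k)^\beta N(y_k)^{1/2}.$$
Since $\eta^{-1}\le\rho\le1$, we arrive at $N(y_k)^{1/2}\le C\rho^\beta\mu(k)^\beta$.

The choice $\beta=k=0$ gives $N(y)\le C$. Hence $\|\nabla\varphi_0\|\le C$ and $\mu(k)\le Ck^{-2}$. Now fix $\beta>0$ and $\nu:=2/\beta$. By (4.1),
$$\mu(k')\le(C\rho^\beta)^\nu(k'-k)^{-\nu}\mu(k)^2\qquad\text{for }k'>k.$$
Stampacchia's lemma [**14**, Chapter II, Lemma B.1] yields $\|y\|_\infty\le k+C\rho^\beta\mu(k)^{1/\nu}$. Taking $k=\theta/2$ and $\rho$ small proves (4.2).

In particular, the constraint $|\varphi-\varphi^-|\le\delta_0$ is inactive at the constrained minimizer. Since truncation to $[0,1]$ does not increase the energy, this minimizer is an intact solution. Finally, $\varphi_0^2\le g(\varphi_0)$, Young's inequality and (4.3) give
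$$\mathcal A[v,\psi]\ge\tfrac{m^2}8\|\mathsf e(v)\|^2+(1-C\rho)N(\psi),$$
which proves stability for small $\rho$. $\square$

We write $\rho_*:=\rho_{\delta_0/2}$. For $\rho\le\rho_*$, no solution has $\delta_0/2<\|\varphi-\varphi^-\|_\infty\le\delta_0$. Our lower bounds rest on this gap.

**Lemma 4.3.** *Fix $\kappa$ and $\gamma$, and let $(q_s,\eta_s)$, $s\in[0,1]$, be a continuous path in $Q\times[1,\infty)$ along which $\rho\le\rho_*$. Suppose that there is an intact minimizer at one end and a minimizer that is not intact at the other. Then for some $s$ there are two minimizers.*

*Proof.* Consider the sets of $s$ for which some minimizer has $\|\varphi-\varphi^-\|_\infty\le\delta_0/2$, respectively $\|\varphi-\varphi^-\|_\infty\ge\delta_0$. They are nonempty and cover $[0,1]$. They are also closed. Indeed, by (2.4), minimizers for $s_j\to s$ have a subsequence that converges weakly in $X$, with uniformly convergent phase fields. The limit is a minimizer by lower semicontinuity. So the two sets intersect. $\square$

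### 4.2. Two Inequalities for Displacements

We use the following planar case of [**5**, Theorem 4.1]. Let $\Omega'$ be a bounded Lipschitz domain, and let $\tilde w\in GSBD^2(\Omega')$ have jump set $J_{\tilde w}$. Then there are $\tilde\omega\subset\Omega'$ and $\tilde v\in H^1(\Omega';\mathbb R^2)$ with
$$\tilde v=\tilde w\ \text{ outside }\tilde\omega,\qquad|\tilde\omega|^{1/2}+\mathcal H^1(\partial^*\tilde\omega)\le C\mathcal H^1(J_{\tilde w}),\qquad\|e(\tilde v)\|_{L^2(\Omega')}\le C\|e(\tilde w)\|_{L^2(\Omega')},$$
where $C$ depends only on $\Omega'$. We need a version that respects the Dirichlet condition.

**Lemma 4.4.** *Let $B\subset\Omega$ have finite perimeter $P$ in $\mathbb R^2$, and let $w\in V_u$. Then there are $v\in V_u$ and a measurable set $\omega$ with $B\subset\omega\subset\Omega$ such that*
$$v=w\ \text{ a.e. in }\Omega\setminus\omega,\qquad|\omega|\le CP^2,\qquad\|\mathsf e(v)\|\le C\|\mathsf e(w)\|_{L^2(\Omega\setminus B)}.$$

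*Proof.* If $P$ exceeds a fixed positive constant, take $v=0$ and $\omega=\Omega$. So let $P$ be small. Attach to $\Omega$ a thin exterior polygonal Lipschitz collar $U$ with $\partial U\cap\partial\Omega=\Gamma_D$, such that the interior $\Omega'$ of $\overline\Omega\cup\overline U$ is a Lipschitz domain. Extend $w$ by zero to $\Omega'$. Then $\tilde w:=w\,1_{\Omega'\setminus B}$ lies in $GSBD^2(\Omega')$, and $\mathcal H^1(J_{\tilde w})\le P$. Let $\tilde v$ and $\tilde\omega$ be as above.

As $P$ is small, $\tilde v$ vanishes on at least half of $U$. The $L^2$-norm of a rigid motion on any set of that measure controls its $H^1(\Omega')$-norm, uniformly in the set. Korn's inequality therefore gives $\|\tilde v\|_{H^1(\Omega')}\le C\|e(\tilde v)\|_{L^2(\Omega')}$.

Let $\bar v\in H^1(\mathbb R^2;\mathbb R^2)$ be the usual extension of $\tilde v|_U$ by a partition of unity and local bi-Lipschitz reflections. Then $\|\bar v\|_{H^1}\le C\|\tilde v\|_{H^1(U)}$ and $|\{\bar v\ne0\}|\le C|\tilde\omega|$. The function $v:=\tilde v-\bar v$ vanishes on $U$, so its restriction to $\Omega$ lies in $V_u$. Take $\omega:=\Omega\cap(B\cup\tilde\omega\cup\{\bar v\ne0\})$, and note that $|B|\le CP^2$. $\square$

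For $q\in L^\infty(\Gamma;\mathbb R^2)$ and a set $K$ of such controls, define

$$\Lambda(q):=\sup_{v\in V_u\setminus\{0\}}\frac{(q,v)_\Gamma}{\|\mathsf e(v)\|\;\|\varphi^-\|_{L^2(\operatorname{supp}\mathsf e(v))}},\qquad\Lambda(K):=\sup_{q\in K}\Lambda(q), \tag{4.4}$$

where supp is the closed support. Thus $\Lambda(q)^2$ is the largest compliance, per unit of weighted soft area, of a body that is rigid outside a soft zone. By (2.1) with $r=\infty$, we have $\Lambda(q)\le C\|q\|_{L^\infty(\Gamma)}$. In Example 3.2, the Cauchy-Schwarz inequality and the choice $v=\pm\hat u$ give $\Lambda(s\hat q)=|s|$.

The next lemma shows that $\Lambda$ remains the leading constant when the complement of the soft zone is allowed to deform.

**Lemma 4.5.** *For all $z\in V_u$ and all measurable $B\subset\Omega$,*
$$(q,z)_\Gamma\le\Lambda(q)\Big(\|\varphi^-\|_{L^2(B)}\|\mathsf e(z)\|_{L^2(B)}+C|B|^{1/2}\|\mathsf e(z)\|_{L^2(\Omega\setminus B)}+C\|\mathsf e(z)\|_{L^1(\Omega\setminus B)}\Big).$$

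*Proof.* By (4.4), every $v\in V_u$ satisfies

$$(q,v)_\Gamma\le\Lambda(q)\int_{\operatorname{supp}\mathsf e(v)}\tfrac12\big(|\mathsf e(v)|^2+(\varphi^-)^2\big). \tag{4.5}$$

We claim that, for a suitable constant $C_0$,

$$(q,z)_\Gamma\le\Lambda(q)\int_\Omega\min\Big\{\tfrac12\big(|\mathsf e(z)|^2+(\varphi^-)^2\big),\ C_0\big(|\mathsf e(z)|+|\mathsf e(z)|^2\big)\Big\}. \tag{4.6}$$

Both sides are continuous on $V_u$, so we may assume that $z$ is continuous and affine on the triangles of a triangulation. Triangles with $e(z)=0$ do not contribute to (4.5).

Let $T$ be a triangle with $\xi:=e(z)|_T\ne0$, and put $\vartheta:=\min\{|\xi|,1\}$. Let $\pi$ be a $1$-periodic Lipschitz function with $\pi'=\vartheta^{-1}1_{(0,\vartheta)}-1$ on $(0,1)$. Choose $\chi\in C_c^\infty(T;[0,1])$ equal to $1$ on a triangle $T'$ with $|T\setminus T'|\le\vartheta|T|$. On $T$ set
$$z_j(x):=z(x)+j^{-1}\chi(x)\,\xi\,\big(\pi(jx_1),\pi(jx_2)\big)^\top .$$
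In $T'$, the strain of $z_j$ vanishes outside a grid of strips whose area fraction is asymptotically at most $2\vartheta$. In all of $T$ we have $|\mathsf e(z_j)|\le C|\xi|/\vartheta$ for large $j$. For such $j$, the contribution of $T$ to the integral in (4.5) is at most
$$C\vartheta\big(1+|\xi|^2/\vartheta^2\big)|T|\le C_0\big(|\mathsf e(z)|+|\mathsf e(z)|^2\big)|T| .$$
Replace $z$ by $z_j$ on those triangles where this lowers the contribution. The trace on $\Gamma$ does not change. Applying (4.5), refining the triangulation and using the uniform continuity of $\varphi^-$, we obtain (4.6).

Now apply (4.6) to $z/s$ with $s>0$, taking the first entry of the minimum on $B$ and the second elsewhere:
$$(q,z)_\Gamma\le\Lambda(q)\Big(\frac s2\|\varphi^-\|^2_{L^2(B)}+\frac1{2s}\big(\|\mathsf e(z)\|^2_{L^2(B)}+2C_0\|\mathsf e(z)\|^2_{L^2(\Omega\setminus B)}\big)+C_0\|\mathsf e(z)\|_{L^1(\Omega\setminus B)}\Big).$$
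The infimum over $s$ gives the assertion. $\square$

### 4.3. The Energy Release Estimate

Let $(u_0,\varphi_0)$ be an intact solution, and let $(u,\varphi)$ be any solution for the same data. We write

$$w:=u-u_0,\qquad\psi:=\varphi_0-\varphi,\qquad D:=\int_\Omega g(\varphi)|\mathsf e(w)|^2,\qquad N:=N(\psi). \tag{4.7}$$

The quantity $D/2$ is the elastic energy released by relaxing $u_0$ in the phase field $\varphi$. The point of the next result is that corner singularities only enter through terms without a factor $1/\kappa$.

**Proposition 4.6.** *Let $M\ge1$.*

*(a) Let $\delta>0$ and $\|q\|_{L^\infty(\Gamma)}\le M$. If $\eta$ exceeds a constant depending on $\delta$ and $M$, then*
$$D\le(1+\delta)\Lambda(q)\,\|\psi\|\,\|\mathsf e(w)\|+C_{\delta,M}\,\eta^{-\lambda}N .$$

*(b) Let $2\le r<\infty$ and $\|q\|_{L^r(\Gamma)}\le M$. If $\eta\ge C_rM^{2/\lambda}$, then*
$$D\le C_rM^2\big(\kappa^{-1}\eta^{-1/r'}+\eta^{-\lambda}\big)N .$$

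*Proof.* Fix $0<\theta<\min\{\delta_0,m/6\}$. In case (a), take it so small that $(1-\theta)^{-1}(1-3\theta/m)^{-1}\le1+\delta$. In both cases $\rho\le CM^2\eta^{-\lambda}$, so we may assume $\rho\le\rho_\theta$. Constants may depend on $\theta$ and $r$.

(1) *The broken set.* On $B^+:=\{\varphi<2\theta\}$ we have $\psi\ge(1-3\theta/m)\varphi^-\ge m/2$ by (4.2). Chebyshev's inequality and (4.1) with $\nu=2/t$ give

$$|B^+|^t\le C_t\,\eta^{-t}N,\qquad0<t\le1. \tag{4.8}$$

Extend $\min\{(2\theta-\varphi)^+,\theta\}$ by zero to $\mathbb R^2$. By the trace theorem in $W^{1,1}$ and (4.2), its total variation is at most $C|B^+|^{1/2}(1+N)^{1/2}$. The coarea formula provides $\tau\in(\theta,2\theta)$ such that $B:=\{\varphi<\tau\}$ has perimeter $P$ with $P^2\le C|B^+|(1+N)$.

Let $v$ and $\omega$ be given by Lemma 4.4. Then

$$|\omega|^\lambda\le C|B^+|^\lambda(1+N)^\lambda\le C\eta^{-\lambda}N. \tag{4.9}$$

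For $N\le1$ this is (4.8) with $t=\lambda$. For $N\ge1$ it follows from (4.8) with $t=1$ and $2\lambda\le1$.

Put $z:=w-v$, so that $\mathsf e(z)=0$ a.e. outside $\omega$. Since $g(\varphi)\ge\theta^2$ outside $B$,

$$\|\mathsf e(v)\|+\|\mathsf e(z)\|_{L^2(\Omega\setminus B)}+\|g(\varphi)^{1/2}\mathsf e(z)\|\le CD^{1/2}. \tag{4.10}$$

(2) *Splitting the released energy.* Test (2.2) for $u$ with $w$, and (2.2) for $u_0$ with $v$. This gives
$$D=(q,z)_\Gamma+\int_\Omega\big(g(\varphi_0)-g(\varphi)\big)\mathsf e(u_0):\mathsf e(v)-\int_\omega g(\varphi)\,\mathsf e(u_0):\mathsf e(z).$$
By (4.10), the two integrals are bounded by $C\|\psi\,\mathsf e(u_0)\|D^{1/2}$ and $C|\omega|^{\lambda/2}\|\mathsf e(u_0)\|_pD^{1/2}$. With (4.3) and (4.9) we obtain

$$D\le(q,z)_\Gamma+CM(\eta^{-\lambda}ND)^{1/2}. \tag{4.11}$$

(3) *The work of the load.* In case (a), Lemma 4.5, (4.10) and the lower bound for $\psi$ on $B$ give
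$$(q,z)_\Gamma\le(1-3\theta/m)^{-1}\Lambda(q)\|\psi\|\,\|\mathsf e(w)\|+CM|\omega|^{1/2}D^{1/2}.$$
Insert this in (4.11), use $|\omega|\le C|\omega|^\lambda$ and (4.9), and absorb $\theta D$ by Young's inequality. This proves (a).

In case (b), (2.1), Hölder's inequality and (4.10) give
$$(q,z)_\Gamma\le CM\big(\kappa^{-1/2}|B|^{1/(2r')}+|\omega|^{1/(2r')}\big)D^{1/2}.$$
We conclude by (4.8) with $t=1/r'$ and by (4.9), since $1/r'\ge\lambda$. $\square$

## 5. The Viscosity Thresholds

Assumption 4.1 remains in force. The phrase "for small $\kappa$" is always understood uniformly in $\gamma$.

We begin with two observations on the energy. In the notation (4.7), $E_q(u,\varphi)=E_q(u_0,\varphi)-D/2$. The strong convexity of $E_q(u_0,\cdot)$ and (2.3) give $E_q(u_0,\varphi)\ge E_q(u_0,\varphi_0)+N/2$. Therefore

$$N\le D\qquad\text{if }(u,\varphi)\text{ is a minimizer.} \tag{5.1}$$

Also, an intact solution has $g(\varphi_0)\ge m^2/4$, and so

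$$E_q(u_0,\varphi_0)\ge-C\|q\|^2_{V_u^*}. \tag{5.2}$$

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $K$ be a nonempty bounded subset of $L^\infty(\Gamma;\mathbb R^2)$. Then*
$$\lim_{\kappa\to0}\kappa\,\eta_{\min}(\kappa,K)=\Lambda(K)^2 .$$
*Moreover, the following holds.*

*(a) Let $t>\Lambda(K)^2$. For small $\kappa$, all $\eta\ge t/\kappa$ and all $q\in K$, the minimizer of $E_q$ is unique and stable, and it is the only intact solution.*

*(b) Let $q\in K$ and $0<t<\Lambda(q)^2$. There is $\eta_0$ such that, for small $\kappa$ and every $\eta\in[\eta_0,t/\kappa]$, the energy $E_{sq}$ has two minimizers for some $s\in(0,1]$.*

*Proof.* (a) For small $\kappa$, an intact solution exists by Lemma 4.2. Compare any such solution with any minimizer. By (5.1), $\|\psi\|^2\le D/\eta$, and $\|\mathsf e(w)\|^2\le D/\kappa$ because $g\ge\kappa$. Proposition 4.6(a) gives
$$D\le\Big((1+\delta)\frac{\Lambda(K)}{\sqrt{\kappa\eta}}+C_{\delta,M}\,\eta^{-\lambda}\Big)D .$$
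For small $\delta$ and then small $\kappa$, the bracket is less than $1$. So $D=N=0$, and the two solutions coincide.

(b) By (4.4), after rescaling, there is $v\in V_u$ with
$$(q,v)_\Gamma=\|\mathsf e(v)\|^2>t\,\|\varphi^-\|^2_{L^2(\operatorname{supp}\mathsf e(v))}.$$
Choose $\chi\in C_c^\infty(\Omega\setminus\operatorname{supp}\mathsf e(v);[0,1])$, possibly zero, such that $\|\mathsf e(v)\|^2>t\|(1-\chi)\varphi^-\|^2$. The penalty vanishes at $\chi\varphi^-$. For $\eta\le t/\kappa$ we therefore get
$$E_q(v/\kappa,\chi\varphi^-)\le\frac1{2\kappa}\Big(t\|(1-\chi)\varphi^-\|^2-\|\mathsf e(v)\|^2\Big)+C_\chi\longrightarrow-\infty\qquad(\kappa\to0).$$
By (5.2), no minimizer of $E_q$ is intact when $\kappa$ is small.

Choose $\eta_0$ such that $\rho\le\rho_*$ for $\eta\ge\eta_0$. For the zero load the solution is unique, hence intact by Lemma 4.2. Lemma 4.3, applied to the path $(sq,\eta)$, proves (b).

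It remains to identify the limit. Part (a) gives the upper bound. For the lower bound, take $q$ and $t$ as in (b), and let $t'>\Lambda(K)^2$. Apply Lemma 4.3 with $q$ fixed and $\eta$ running from $t/\kappa$ to $t'/\kappa$. It shows that $\eta_{\min}(\kappa,K)\ge t/\kappa$ for small $\kappa$. $\square$

Without pointwise bounds the controls can concentrate, and the exponent changes.

**Theorem 5.2.** *Let Assumption 4.1 hold, let $2\le r<\infty$, and let $K_{r,M}$ be the closed ball of radius $M$ in $L^r(\Gamma;\mathbb R^2)$. There are $c,C,\kappa_1>0$ such that, for all $\kappa\le\kappa_1$ and $M\ge1$,*
$$c\Big(\frac{M^2}\kappa\Big)^{\frac r{r-1}}\le\eta_{\min}(\kappa,K_{r,M})\le C\Big(\frac{M^2}\kappa\Big)^{\frac r{r-1}}+CM^{\frac{2p}{p-2}}.$$
*In particular, $\eta_{\min}(\kappa,Q)=\infty$ for $\kappa\le\kappa_1$.*

*Proof.* If $\eta$ exceeds the right-hand side and $C$ is large, an intact solution exists and Proposition 4.6(b) gives $D\le N/2$. By (5.1), every minimizer coincides with this solution.

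For the lower bound, choose coordinates in which $\Omega$ is the upper half-plane near a point $0\in\Gamma$. Fix $\zeta\in C_c^\infty(B_1(0);\mathbb R^2)$ such that $\zeta(\cdot,0)$ is nonzero and has mean zero. Fix $\chi\in C_c^\infty(B_2(0);[0,1])$ equal to $1$ on $B_1(0)$. For large $\eta$, and with a constant $L$ to be chosen, put
$$\ell:=\eta^{-1/2},\qquad v:=\zeta(\cdot/\ell),\qquad\varphi:=(1-\chi(\cdot/\ell))\varphi^-,\qquad q:=\sqrt{L\kappa}\,\ell^{-1}v|_\Gamma .$$
By scaling, $(q,v)_\Gamma=c_1\sqrt{L\kappa}$ and $\|\mathsf e(v)\|^2=c_2$ with constants $c_1,c_2>0$. Likewise,
$$F(\varphi)\le C,\qquad\|q\|^2_{L^r(\Gamma)}\le CL\kappa\,\eta^{1/r'},\qquad\rho\le\eta^{-\lambda}+CL\kappa .$$
Since $q$ has mean zero, the scaled trace and Poincaré inequalities on a half-disc give $\|q\|^2_{V_u^*}\le CL\kappa$.

As $\varphi=0$ on the support of $v$, we have $\min_{s\in\mathbb R}E_q(sv,\varphi)\le C-c_1^2L/(2c_2)$. Fix $L$ such that this is at most $-2$. For $\kappa\le\kappa_1$ and $\eta\ge\eta_1$, with suitable constants $\kappa_1$ and $\eta_1$, we have $\rho\le\rho_*$, and intact solutions have energy at least $-1$ by (5.2). So no minimizer of $E_q$ is intact.

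By Lemma 4.3, $E_{sq}$ has two minimizers for some $s\in(0,1]$. Finally, take $\eta=c(M^2/\kappa)^{r'}$ with $c$ so small that $q\in K_{r,M}$. After decreasing $\kappa_1$, this $\eta$ is at least $\eta_1$. $\square$

We now turn to the Euler-Lagrange equations.

**Theorem 5.3.** *Let Assumption 4.1 hold, and let $K$ be a nonempty bounded subset of $L^\infty(\Gamma;\mathbb R^2)$.*

*(a) For small $\kappa$, we have $\eta_{\rm EL}(\kappa,K)\le C_K\,\kappa^{-\max\{3/2,\ p/(2p-4)\}}$.*

*(b) If $p>3$, then $\limsup_{\kappa\to0}\kappa^{3/2}\eta_{\rm EL}(\kappa,K)\le\frac{3\sqrt3}{16}\Lambda(K)^2$.*

*(c) In Example 3.2, for every $s>0$ and without a condition on $p$,*
$$\lim_{\kappa\to0}\kappa^{3/2}\eta_{\rm EL}(\kappa,\{s\hat q\})=\frac{3\sqrt3}{16}\Lambda(s\hat q)^2=\frac{3\sqrt3}{16}s^2 .$$

*Proof.* Compare an intact solution with an arbitrary one. Subtract the two equations (2.3) and test with $\psi$:
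$$N\le(1-\kappa)\int_\Omega\varphi\psi|\mathsf e(w)|^2+2\varphi\psi\,\mathsf e(u_0):\mathsf e(w)-\psi^2|\mathsf e(u_0)|^2\le(1-\kappa)\int_\Omega\varphi\varphi_0|\mathsf e(w)|^2 .$$
Write $D=D_1+D_2$ with $D_1:=(1-\kappa)\|\varphi\,\mathsf e(w)\|^2$ and $D_2:=\kappa\|\mathsf e(w)\|^2$. Then $N\le(D_1D_2/\kappa)^{1/2}\le\kappa^{-1/2}D$, and
$$\|\psi\|^2\|\mathsf e(w)\|^2\le\frac{D_1^{1/2}D_2^{3/2}}{\kappa^{3/2}\eta}\le\frac{3\sqrt3}{16}\,\frac{D^2}{\kappa^{3/2}\eta},$$
the maximum being attained at $D_1=D/4$. Proposition 4.6(a) gives

$$D\le\bigg((1+\delta)\Lambda(K)\Big(\frac{3\sqrt3}{16\,\kappa^{3/2}\eta}\Big)^{1/2}+\frac{C_{\delta,M}}{\kappa^{1/2}\eta^{\lambda}}\bigg)D . \tag{5.3}$$

The solution is unique whenever the bracket is less than $1$. This proves (a), since $1/(2\lambda)=p/(2p-4)$. If $p>3$, then $\lambda>1/3$. The last term in the bracket then tends to zero as $\kappa\to0$, uniformly for $\eta\ge t\kappa^{-3/2}$ with fixed $t>0$. This proves (b).

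For (c), note that
$$h(0+)=\infty,\qquad h\big(\sqrt{\kappa/3}\big)=\Big(\frac{16}{3\sqrt3}+o(1)\Big)\kappa^{3/2},\qquad h(\varphi)\ge\frac{1-\varphi}8\ \text{ on }[\tfrac12,1],\qquad h(1)=0.$$
If $\eta=t\kappa^{-3/2}$ with $0<t<\frac{3\sqrt3}{16}s^2$, then (3.3) has at least three roots for small $\kappa$. This gives the lower bound.

For large $\eta$, (3.3) has a root $\varphi_0$ with $1-\varphi_0\le8s^2/\eta$. The corresponding homogeneous solution has bounded strain, so it satisfies (4.2) and (4.3) with $p=4$. The proof of Proposition 4.6 uses no other bounds on $(u_0,\varphi_0)$. Hence (5.3) holds with $\lambda=1/2$, and the upper bound follows as in (b). $\square$

**Remark 5.4.** The condition $p>3$ restricts the corner singularities of linear elasticity. It corresponds to singular exponents with real part above $1/3$. For isotropic materials on convex polygons these real parts are at least $1/2$, cf. [**19**]. We do not know whether (b) holds without this condition. Outside Example 3.2 we claim no lower bound for $\eta_{\rm EL}$ beyond $\eta_{\min}$.

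**Remark 5.5.** Unique solvability is stated in [**11**, Lemma 3.1] for all $q\in Q$. By Proposition 3.3 and Theorem 5.2, the viscosity there must be allowed to depend on a bound for $q$. This does not affect the optimality conditions in [**11**], because $Q_{\rm ad}$ is bounded.

## 6. Consequences for the Optimal Control Problem

When the minimizer of $E_q$ is unique for all $q\in Q_{\rm ad}$, we denote it by $G(q)$ and the reduced objective of (BLP) by $f$. The critical cone $\mathbf C(\bar q)$ consists of all $d^q\in Q$ with $f'(\bar q)d^q=0$ such that, componentwise, $d^q\ge0$ where $\bar q=q_a$ and $d^q\le0$ where $\bar q=q_b$.

The second order theory of [**11**] now holds for the bilevel problem itself, under explicit conditions on $\eta$.

**Theorem 6.1.** *Suppose that one of the following holds:*

*(i) $\kappa>1/5$ and $\eta\ge0$.*

*(ii) Assumption 4.1 holds, $t>\Lambda(Q_{\rm ad})^2$, $\kappa$ is small depending on $t$ and $Q_{\rm ad}$, and $\eta\ge t/\kappa$.*

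*Then, near each $\bar q\in Q_{\rm ad}$, the map $G$ is the restriction of a $C^2$-map from an $L^2$-neighborhood of $\bar q$ into $X$. If $\bar q$ is locally optimal for* (BLP), *then*
$$f'(\bar q)(q-\bar q)\ge0\quad\forall q\in Q_{\rm ad},\qquad f''(\bar q)[d^q,d^q]\ge0\quad\forall d^q\in\mathbf C(\bar q).$$
*Conversely, suppose that these conditions hold and that the second is strict for $d^q\ne0$. Then there is $c>0$ such that $f(q)\ge f(\bar q)+c\|q-\bar q\|^2_{L^2(\Gamma)}$ for all $q\in Q_{\rm ad}$ that are $L^2$-close to $\bar q$.*

*Proof.* The left-hand sides of (2.2) and (2.3) define a $C^2$-map from $X$ to $W_D^{-1,\bar p}\times(W^{1,\bar p'})^*$. Its derivative at $G(\bar q)$ is a compact perturbation of the pair of isomorphisms from Section 2. It is injective because $G(\bar q)$ is stable, by Theorem 3.1 or Theorem 5.1(a). The implicit function theorem gives a $C^2$-branch of solutions, parametrized by the load in $W_D^{-1,\bar p}$.

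In case (i), this branch is $G$ by uniqueness. In case (ii), it consists of intact solutions near $\bar q$ by (4.2), so it agrees with $G$ on $Q_{\rm ad}$ by Theorem 5.1(a).

The embedding $Q\hookrightarrow W_D^{-1,\bar p}$ is compact since $\bar p<4$. Hence $f''(\bar q)$ is a compact perturbation of $\alpha\|\cdot\|^2_{L^2(\Gamma)}$, and thus a Legendre form. For a $C^2$-functional on $L^2$ with this property and box constraints, the two assertions are [**6**, Theorems 2.3 and 2.5], applied as in [**11**, Section 4]. $\square$

For $\eta>\eta_{\rm EL}(\kappa,Q_{\rm ad})$, the problems (BLP) and (NLP) coincide. It is classical that replacing a nonconvex lower level by its first order conditions can change a bilevel problem [**16**]. Here this happens for a whole range of viscosities in which the lower level has a unique, stable and smoothly varying minimizer.

**Theorem 6.2.** *In Example 3.2, let $\hat q\in Q_{\rm ad}$, $t_1>\Lambda(Q_{\rm ad})^2$ and $0<t_2<\frac{3\sqrt3}{16}$. There is $c>0$ such that the following holds for small $\kappa$ and*
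$$t_1\kappa^{-1}\le\eta\le t_2\kappa^{-3/2}.$$
*Theorem 6.1 applies to* (BLP). *Yet for a suitable $u_d$, depending on $\kappa$ and $\eta$,*
$$\inf{\rm(NLP)}\le\frac\alpha2\|\hat q\|^2_{L^2(\Gamma)}\qquad\text{and}\qquad\inf{\rm(BLP)}\ge c\,\kappa^{-2}.$$

*Proof.* For small $\kappa$ we have $a\,h(\sqrt{\kappa/3})<1-\kappa$. So (3.3) with $s=1$ has a root $\varphi_1<\sqrt{\kappa/3}$. Put $u_d:=\hat u/g(\varphi_1)$. Then $(\hat q,u_d,\varphi_1)$ is feasible for (NLP), which gives the first bound.

Since $g(\varphi_1)\le4\kappa/3$, we have $\|u_d\|\ge\frac3{4\kappa}\|\hat u\|$. By Theorem 5.1(a), every feasible state of (BLP) is intact, so its displacement is bounded independently of $\kappa$. This gives the second bound. $\square$
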